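# ON THE $L^p$ ERROR OF MODE ESTIMATION WHEN THE HIGHEST PEAK CAN SWITCH

Claude

*Autonomous unpublished manuscript*

Rates of convergence in mode estimation are usually derived for a density with a unique, nondegenerate highest peak. When the density depends on a covariate, that assumption prevents one peak from ever overtaking another. We replace it by a transversality condition which permits ties, jumps and flat tops. The condition holds on an open dense set of smooth families, and for the exponential tilts of every smooth, compactly supported density. Under this condition, for Hölder smoothness $s>2$ and with covariates and modes confined to given cubes, we determine the order of the minimax integrated $p$th power error for every $p>0$. If an observation has dimension $D$, the order is $n^{-p(s-1)/(2s+D)}$ for $p\le1$, $n^{-(s+p-2)/(2s+D)}$ for $1<p<2$, and $(n^{-1}\log n)^{s/(2s+D)}$ for $p\ge2$. Thus the classical rate survives exactly when $p\le 1$. Kernel estimators attain these rates. In modal regression they do so with an empirical bandwidth that does not use $s$, provided $s$ is at most the order of the kernel and the other constants of the class are known. For a fixed kernel of order at most $s-1$, the classical size of bandwidth is suboptimal by a power of $n$ for every $p>1$.

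*AMS subject classifications.* Primary 62G05; secondary 62G20, 62C20.

*Key words and phrases.* Adaptation, bandwidth, kernel density estimator, minimax rate, modal regression, mode, transversality.

**1. Introduction.** Since Parzen (1962), the standard estimator of a mode has been the point at which a kernel density estimator is greatest. Its limit theory was developed by Eddy (1980) and Romano (1988). For a $d$-variate density of smoothness $s$ the optimal rate is $n^{-(s-1)/(2s+d)}$ [Tsybakov (1990)], and a logarithmic factor is lost when $s$ is unknown [Klemelä (2005)]. Donoho and Liu (1991) and Arias-Castro, Qiao and Zheng (2022) give optimal rates under conditions on the shape of the peak. Conditional modes have been treated by Collomb, Härdle and Hassani (1987) and Ota, Kato and Hara (2019), among many others; see the survey by Chacón (2020). These results assume that the highest peak is unique. Chen, Genovese, Tibshirani and Wasserman (2016) estimate the set of all local conditional modes, assumed nondegenerate, and so need not decide which is highest.

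Grund and Hall (1995) stressed that actual $L^p$ error can be governed by rare events which leave no trace in a limit distribution. For a fixed univariate density with a nondegenerate peak and finite $p$th moment, they showed that an $r$th-order kernel calls for a bandwidth of size $n^{-1/(2r+3)}$, whatever the value of $p\geq1$. In their simulations they also met an event which their expansions do not register: two peaks may change places, with serious consequences for the error.

For a fixed density that event is asymptotically negligible. It is not negligible when the density varies with a covariate and the error is averaged over the covariate. Wherever one peak overtakes another there is a tie, and the mode jumps. A small change of the model does not remove the jump. We therefore ask how small $L^p$ error can be made, and how the bandwidth should be chosen, under an assumption that admits such behaviour. We know of no earlier minimax theory for this problem.

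Section 2 introduces the assumption and shows that it is generic. It then proves the inequality on which our upper bounds rest. For $1\le p\le2$, the integrated $p$th power of the error in the mode is bounded by the *first* power of the error in the density, measured by a Hölder seminorm of order $2-p$ at the true mode. Section 3 determines the minimax rates, which change form at $p=1$ and at $p=2$. Section 4 shows that the best size of bandwidth depends on $p$, and gives an empirical bandwidth for modal regression.

Several ideas come from other fields. The gradient term in our assumption resembles the twist condition of optimal transport [Villani (2009)]. Stability of a maximiser under a random linear perturbation, measured in $L^1$, was proved by Agarwal, Gonen and Hazan (2019) and Suggala and Netrapalli (2020). Inequalities related to our case $p=2$, for gradients of convex functions, were obtained by Chazal, Cohen-Steiner and Mérigot (2010) and Delalande and Mérigot (2023), who also reduce the problem to one dimension. Our inequality covers the whole range $1\le p\le2$, permits nonlinear dependence on the covariate, and lets the perturbation vary arbitrarily with it. We use it much as Audibert and Tsybakov (2007) use a margin condition in classification. The lower bounds employ Assouad's method [see Tsybakov (2009)] and the hidden-spike device familiar from estimation of a maximum [Lepski (1993)]. The empirical bandwidth follows the principle of Lepski (1991).

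Our notation is as follows. Let $k,d\ge1$, $\mathscr X=[-1,1]^k$ and $\mathscr Y=[-1,1]^d$. Let $\mathscr P$ be the set of nonnegative functions $f(x,y)$ on $\mathbb R^{k+d}$ whose derivatives of orders $0,1,2$ are bounded and continuous, and which satisfy

$$
\max_{y\in\mathscr Y}f(x,y)>\sup_{y\notin\operatorname{int}\mathscr Y}f(x,y)\qquad\text{for all }x\in\mathscr X. \tag{1.1}
$$

A *mode at $x$* is a maximiser of $f(x,\cdot)$, written $m(x)$ when it is unique. Because of (1.1), no moment conditions will be needed. We treat two sampling schemes together.

*Model I (one sample from a member of a family).* For each $x\in\mathscr X$, $f(x,\cdot)$ is a density, and $m(x)$ is estimated from a random sample $Z_1,\dots,Z_n$ from that density. Put $z=y$ and $D=d$.

*Model II (modal regression).* The function $f$ is a density on $\mathbb R^{k+d}$, and the function $m$ is estimated from a random sample $Z_1,\dots,Z_n$ from $f$. Put $z=(x,y)$ and $D=k+d$.

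In either model the error of an estimator $\hat m$, which may depend on $x$, is

$$
\mu_p(\hat m,f)=\int_{\mathscr X}E|\hat m(x)-m(x)|^p\,dx .
$$

Let $K(z)=\prod_{i=1}^DK_1(z_i)$, where $K_1$ is symmetric, vanishes outside $[-1,1]$ and has three continuous derivatives. We take $K_1$ to have even order $r\geq2$. That is, it integrates to 1, its moments of orders $1,\dots,r-1$ vanish and its $r$th moment does not. Put

$$
\hat f(x,y)=(nh^D)^{-1}\sum_{i=1}^nK\{(z-Z_i)/h\},\qquad \sigma=(nh^D)^{-1/2},
$$

and let $\hat m_h(x)$ be a measurably chosen maximiser of $\hat f(x,\cdot)$ over $\mathscr Y$. In Model I this is Parzen's estimator restricted to $\mathscr Y$, and it does not use $x$.

Throughout, $s>2$ and $\ell$ is the largest integer strictly less than $s$. The norm $\|f\|_s$ is the largest of the supremum norms of the partial derivatives of orders $0,\dots,\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. The letter $C$ denotes positive constants not depending on $n$, $h$ or $x$, and uniform over the class of functions in question. Statements involving $n$ are for all sufficiently large $n$.

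**2. Transversality, and stability of the mode in $L^p$.** The uniform version of the classical assumption is that, for every $x\in\mathscr X$, every mode $m$ at $x$ and every $y\in\mathscr Y$,

$$
f(x,m)-f(x,y)\ge c|y-m|^2. \tag{2.1}
$$

It makes $m(x)$ unique and continuous. Suppose, however, that $f(x,\cdot)$ consists of two separated humps, the first being higher at one value of $x$ and the second at another. Then (2.1) fails for $f$ and for every function uniformly close to $f$. So (2.1) is not a generic property.

We ask instead that, for the same $x$, $m$ and $y$,

$$
f(x,m)-f(x,y)+|\nabla_xf(x,m)-\nabla_xf(x,y)|^2\ge c|y-m|^2. \tag{2.2}
$$

We then call $f$ *transversal*, with constant $c>0$. A rival point may be as high as the mode, provided its height responds differently to a change in $x$. There is no restriction on the number of peaks, and no lower bound on their curvature.

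THEOREM 2.1. (i) *If $f\in\mathscr P$ is transversal with constant $c$, then every nonnegative function sufficiently close to $f$ in the $C^2$ norm belongs to $\mathscr P$ and is transversal with constant $c/2$.*

(ii) *Let $f\in\mathscr P$ be infinitely differentiable, and let $\chi$ be smooth, compactly supported and equal to $1$ near $\mathscr X\times\mathscr Y$. For Lebesgue-almost every polynomial $P(x,y)$ of degree at most $3$ with sufficiently small coefficients, $fe^{\chi P}$ is transversal. It remains so after renormalisation for Model* I *or* II.

(iii) *Let $k=d$, and let $g$ be any density supported in $\mathscr Y$ with $\|g\|_s<\infty$. If*

$$
f(x,y)=e^{x\cdot y}g(y)\Big/\int e^{x\cdot y'}g(y')\,dy' \tag{2.3}
$$

*for $x$ near $\mathscr X$, then* (2.2) *holds with a constant depending only on $d$.*

Thus the transversal functions are open and dense, in the $C^2$ topology, among smooth members of $\mathscr P$.

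The next result limits how far a nearly highest point can lie from the mode. Put $\gamma(x,y)=\max_{\mathscr Y} f(x,\cdot)-f(x,y)$. For $1\le p\le2$ and $t\geq0$, define

$$
\Delta_t(x)=\max\bigl\{|y-m(x)|:\ y\in\mathscr Y,\ \gamma(x,y)\le t|y-m(x)|^{2-p}\bigr\},
$$

with $0^0=1$. Let $\Delta_{t,b}(x)$ be the same maximum under the further restriction $|y-m(x)|\le b$.

THEOREM 2.2. *Let $f\in\mathscr P$ be transversal with constant $c$, and let its second partial derivatives be bounded by $L$. Then the mode is unique at almost every $x\in\mathscr X$. There is a constant $C=C(k,d,L,c)$ such that, for $1\le p\le2$ and $t>0$,*

$$
\int_{\mathscr X}\Delta_t(x)^p\,dx\le Ct. \tag{2.4}
$$

*More generally, for every cube $Q\subset\mathbb R^{k+d}$ with sides of length $b$ parallel to the axes,*

$$
\int_{\{x\in\mathscr X:\,(x,m(x))\in Q\}}\Delta_{t,b}(x)^p\,dx\le Ctb^k. \tag{2.5}
$$

COROLLARY 2.1. *Under the same conditions, let $\hat m(x)$ maximise $f(x,\cdot)+e(x,\cdot)$ over $\mathscr Y$, where $e$ is a measurable random function, continuous in $y$. Put*

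$$
\Lambda(x)=\sup_{y\in\mathscr Y,\ y\ne m(x)}\frac{|e(x,y)-e(x,m(x))|}{|y-m(x)|^{2-p}}. \tag{2.6}
$$

*If $E\Lambda(x)^2\le t^2$ for almost all $x$, then $\mu_p(\hat m,f)\le Ct$.*

The seminorm (2.6) is anchored at a nonrandom point, and no supremum over $x$ appears inside the expectation. This is why no logarithm will arise when $p<2$. The proofs occupy the rest of this section.

PROOF OF THEOREM 2.1. Both sides of (1.1) are continuous in $x$, so (1.1) is preserved by uniformly small perturbations. Write $R(f;x,m,y)$ for the left side of (2.2) divided by $|y-m|^2$.

Let $f_j\to f$ in $C^2$, let $m_j$ be a mode of $f_j$ at $x_j\in\mathscr X$, and let $y_j\in\mathscr Y\setminus\{m_j\}$. Pass to a subsequence along which $(x_j,m_j,y_j)\to(x,m,y)$ and $(y_j-m_j)/|y_j-m_j|\to w$. Then $m$ is a mode of $f$ at $x$. If $y\ne m$, then $R(f_j;x_j,m_j,y_j)\to R(f;x,m,y)$. If $y=m$ then, since $\nabla_yf_j(x_j,m_j)=0$, Taylor expansion shows that the limit is

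$$
-\tfrac12w^{\mathsf T}f_{yy}(x,m)w+|f_{xy}(x,m)w|^2=\lim_{\tau\to0}R(f;x,m,m+\tau w).
$$

Under (2.2) the limit is at least $c$ in both cases. This proves (i).

Now take $f_j=f$, and note that $-f_{yy}$ is nonnegative definite at a mode. The same argument shows that $f\in\mathscr P$ is transversal if, at every $x\in\mathscr X$:

(a) distinct modes give distinct values of $\nabla_x\log f$;

(b) at each mode, the derivative of $\nabla_y\log f$ with respect to $(x,y)$ has rank $d$.

Neither property is affected if $f$ is multiplied by a positive smooth function of $x$.

For (ii) we use the transversality theorem [Guillemin and Pollack (1974), Chapter 2]: if $H(\xi,P)$ is a smooth submersion, then $0$ is a regular value of $H(\cdot,P)$ for almost every $P$. Work on the interior of the set where $f>0$ and $\chi=1$, and put $g_P=\log f+P$. For small $P$ this set contains all the modes of $fe^{\chi P}$. The map $(x,y,P)\mapsto\nabla_yg_P$ is a submersion, which gives (b) for almost every $P$.

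A cubic can have arbitrary values and gradients at two distinct points. Hence, for $y\ne y'$, the map taking $(x,y,y',P)$ to

$$
\bigl(\nabla_yg_P(x,y),\ \nabla_yg_P(x,y'),\ g_P(x,y)-g_P(x,y'),\ \nabla_xg_P(x,y)-\nabla_xg_P(x,y')\bigr)
$$

is also a submersion. For fixed $P$ it maps a space of dimension $k+2d$ into one of dimension $k+2d+1$, so a regular value is not attained. This gives (a) for almost every $P$.

For (iii), note that $\nabla_xf=(y-\zeta)f$, where $\zeta=\zeta(x)\in\mathscr Y$ is the mean of $f(x,\cdot)$. With $M=f(x,m)$ we obtain

$$
M(m-y)=\nabla_xf(x,m)-\nabla_xf(x,y)-(y-\zeta)\gamma(x,y).
$$

Since $M\ge2^{-d}$, $\gamma\le M$ and $|y-\zeta|^2\le4d$, it follows that

$$
|m-y|^2\le2^{2d+1}|\nabla_xf(x,m)-\nabla_xf(x,y)|^2+2^{d+3}d\,\gamma(x,y).\qquad\square
$$

PROOF OF THEOREM 2.2. The function $\Phi(x,y)=f(x,y)+\frac12kL|x|^2$ is convex in $x$, and so is $V(x)=\max_{y\in\mathscr Y}\Phi(x,y)$. For $x\in\mathscr X$, $y\in\mathscr Y$ and all $x'$,

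$$
V(x')\ge\Phi(x',y)\ge V(x)-\gamma(x,y)+\nabla_x\Phi(x,y)\cdot(x'-x). \tag{2.7}
$$

Let $\mathscr X_0$ be the subset of $\mathscr X$, of full measure, on which $V$ is differentiable. At $x\in\mathscr X_0$, (2.7) shows that every mode $m$ has $\nabla_x\Phi(x,m)=\nabla V(x)$. By (2.2) the mode is then unique, and consequently $m$ is continuous on $\mathscr X_0$. Put

$$
q(x,y)=\nabla_xf(x,y)-\nabla_xf(x,m(x))=\nabla_x\Phi(x,y)-\nabla V(x).
$$

It suffices to prove (2.5), since (2.4) is the case where $b=2d^{1/2}$ and $Q\supset\mathscr X\times\mathscr Y$.

Suppose $0<\rho=|y-m(x)|\le b$ and $\gamma(x,y)\le t\rho^{2-p}$. By (2.2), one of two things happens. Either $\gamma\ge c\rho^2/2$, and then $\rho^p\le2t/c$. Or some coordinate of $q$ satisfies $|q_i|\ge a\rho$, where $a=\{c/(2k)\}^{1/2}$, and then

$$
\gamma(x,y)\le t'|q_i(x,y)|^{2-p},\qquad t'=ta^{p-2}. \tag{2.8}
$$

Let $u_{i,\pm}(x)$ be the greatest value of $\pm q_i(x,y)$ among those $y\in\mathscr Y$ which satisfy (2.8) and $|y-m(x)|\le b$. These functions are nonnegative and upper semicontinuous on $\mathscr X_0$, and

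$$
\Delta_{t,b}^p\le 2t/c+a^{-p}\sum_{i=1}^k\bigl(u_{i,+}^p+u_{i,-}^p\bigr).
$$

The first term contributes at most $2tb^k/c$ to (2.5). By reflection, it remains only to treat $u=u_{i,+}$.

Fix all coordinates of $x$ except $\xi=x_i$, and regard $u$ and $V$ as functions of $\xi$. Let $A$ be the set of $\xi$ for which $x\in\mathscr X_0$, $(x,m(x))\in Q$ and $u(\xi)>0$. By (2.7) and (2.8), for $\xi\in A$ and all $\xi'$,

$$
V(\xi')-V(\xi)\ge\{V'(\xi)+u(\xi)\}(\xi'-\xi)-t'u(\xi)^{2-p}. \tag{2.9}
$$

Both $V'(\xi)$ and $V'(\xi)+u(\xi)$ are values of the Lipschitz function $\partial\Phi/\partial x_i$ at points within distance $b$ of $Q$. They therefore lie in one interval $J$, of length at most $Cb$. For $w\in J$ define

$$
A_w=\bigl\{\xi\in A:\ \tfrac14u(\xi)\le w-V'(\xi)\le\tfrac12u(\xi)\bigr\}.
$$

Let $\xi<\xi'$ both belong to $A_w$. By convexity,

$$
V(\xi')-V(\xi)\le V'(\xi')(\xi'-\xi)\le w(\xi'-\xi)\le\{V'(\xi)+\tfrac12u(\xi)\}(\xi'-\xi).
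$$

Comparison with (2.9) gives $\xi'-\xi\le2t'u(\xi)^{1-p}$. Moreover,

$$
u(\xi')\le4\{w-V'(\xi')\}\le4\{w-V'(\xi)\}\le2u(\xi).
$$

Hence the integral of $u^{p-1}$ over $A_w\cap[\xi,\infty)$ is at most $2^pt'\le4t'$. Letting $\xi$ decrease to the infimum of $A_w$ gives the same bound over $A_w$. Each $\xi\in A$ belongs to $A_w$ for an interval of values $w\in J$ of length $u(\xi)/4$. Therefore

$$
\frac14\int_Au^p\,d\xi=\int_J\int_{A_w}u^{p-1}\,d\xi\,dw\le4t'|J|\le Ctb.
$$

The other $k-1$ coordinates range over a set of measure at most $b^{k-1}$, and (2.5) follows. $\square$

PROOF OF COROLLARY 2.1. By definition of $\hat m$ we have $\gamma(x,\hat m)\le e(x,\hat m)-e(x,m)$, so that $|\hat m(x)-m(x)|\le\Delta_{\Lambda(x)}(x)$. Also $P\{\Lambda(x)>2^jt\}\le4^{-j}$. Since $\Delta_t$ increases with $t$, (2.4) gives

$$
\int E\Delta_{\Lambda(x)}(x)^p\,dx\le\int\Delta_t^p+\sum_{j\ge0}4^{-j}\int\Delta_{2^{j+1}t}^p\le Ct.\qquad\square \tag{2.10}
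$$

**3. Minimax $L^p$ error.** Let $\mathscr F=\mathscr F(s,L,c)$ consist of those $f\in\mathscr P$ which have $\|f\|_s\le L$, are transversal with constant $c$, and are normalised as the model requires. Define

$$
\varepsilon_n(p)=\begin{cases}n^{-p(s-1)/(2s+D)},&0<p\le1,\\[2pt] n^{-(s+p-2)/(2s+D)},&1<p<2,\\[2pt] (n^{-1}\log n)^{s/(2s+D)},&p\ge2.\end{cases}
$$

Let $h_n=n^{-1/(2s+D)}$ if $p<2$, and $h_n=(n^{-1}\log n)^{1/(2s+D)}$ if $p\ge2$. The following is our principal result.

THEOREM 3.1. *Let $s>2$ and $p>0$. In both models, if $r\ge s$, then*

$$
\sup_{f\in\mathscr F}\mu_p(\hat m_{h_n},f)\le C\varepsilon_n(p).
$$

*If $L$ is sufficiently large and $c$ sufficiently small, depending only on $s$, $k$ and $d$, then*

$$
\inf_{\hat m}\sup_{f\in\mathscr F}\mu_p(\hat m,f)\ge C^{-1}\varepsilon_n(p),
$$

*where the infimum is over all estimators.*

The three rates have different causes. For $p\le1$ the error comes from ordinary peaks, and has the classical order. For $1<p<2$ it comes from nearly flat tops, of curvature $h_n^{s-2}$. These can occupy a set of covariate values of measure $h_n^{s-2}$, on which the mode is uncertain by $h_n$. For $p\ge2$ it comes from choosing the wrong one of two distant candidates. In particular, the minimax root mean integrated squared error is of larger order than $n^{-1/4}$, however large $s$ may be.

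For exponential tilts the theorem requires no assumption about peaks.

COROLLARY 3.1. *Let $s>2$, and let $\mathscr G$ be the class of all densities $g$ supported in $\mathscr Y$ with $\|g\|_s\le L$, where $L$ is sufficiently large. Draw $x$ uniformly from $[-1,1]^d$, and then a sample of size $n$ from the density* (2.3). *For every $p>0$, the minimax value over $\mathscr G$ of $E|\hat m-m(x)|^p$ has exact order $\varepsilon_n(p)$ with $D=d$, whether or not $x$ is observed.*

The loss of the classical rate is not confined to least favourable members of $\mathscr F$. It occurs near any density at which two ordinary peaks change places.

THEOREM 3.2. *Let $f_0\in\mathscr F$ have, at some interior point of $\mathscr X$, exactly two modes, each with nonsingular Hessian in $y$. In both models, for each $p>0$ and each sufficiently small $\eta>0$,*

$$
\inf_{\hat m}\ \sup_{\|f-f_0\|_s\le\eta}\mu_p(\hat m,f)\ge C^{-1}n^{-s/(2s+D)}.
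$$

*Here the supremum is over nonnegative, normalised $f$, and $C$ may depend on $f_0$ and $\eta$.*

This bound exceeds the classical order as soon as $p>s/(s-1)$. By Theorems 2.1(i) and 3.1, it is sharp up to a logarithmic factor when $p\ge2$.

We derive the upper bound for a general bandwidth, since it will be needed in Section 4. Put

$$
v_p(h)=\sigma h^{p-2}\quad(1\le p<2),\qquad v_2(h)=\sigma(\log n)^{1/2}.
$$

LEMMA 3.1. *Let $1\le p\le2$ and $n^{-1/(D+4)}\le h\le1$. In both models,*

$$
\sup_{f\in\mathscr F}\mu_p(\hat m_h,f)\le\begin{cases}C\{h^{s+p-2}+v_p(h)\},&\text{if }r\ge s,\\ C\{h^r+v_p(h)\},&\text{if }r\le s-1.\end{cases}
$$

PROOF. By Corollary 2.1 it suffices to prove the same bounds for $\{E\Lambda(x)^2\}^{1/2}$, with $e=\hat f-f$. Put $\alpha=2-p$, $B=E\hat f-f$ and $W=\hat f-E\hat f$.

If $r\ge s$, Taylor expansion gives $|B|\le Ch^s$ and $|\nabla_yB|\le Ch^{s-1}$, with $C$ independent of $s\in(2,r]$. Hence, with $\rho=|y-m|$,

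$$
|B(x,y)-B(x,m)|\le Ch^s\min(1,\rho/h)\le Ch^{s-\alpha}\rho^\alpha. \tag{3.1}
$$

If $r\le s-1$, then $|\nabla_yB|\le Ch^r$. The left side of (3.1) is then at most $Ch^r\rho^\alpha$, because $\rho$ is bounded.

When $\alpha>0$, the contribution of $W$ to $\Lambda(x)$ is at most

$$
h^{1-\alpha}\sup_{|y-m|\le h}|\nabla_yW|+2\sum_{j\ge0}(2^jh)^{-\alpha}\sup_{y\in\mathscr Y,\ |y-m|\le2^{j+1}h}|W|.
$$

By Lemma A.1 in the Appendix, its root mean square is at most

$$
C\sigma h^{-\alpha}\sum_{j\geq0}2^{-j\alpha}(j+2)^{1/2}\le Cv_p(h).
$$

When $\alpha=0$ the contribution is at most $2\sup_{y\in\mathscr Y}|W|$, whose root mean square is at most $Cv_2(h)$. $\square$

PROOF OF THEOREM 3.1. For $1\le p\le2$ the upper bound is Lemma 3.1 with $h=h_n$. It extends to $p<1$ by Jensen's inequality, and to $p>2$ because $\mathscr Y$ is bounded. The lower bound is proved in three steps.

*Step 1: A family of densities.* Let $\chi$ be a smooth function on $\mathbb R$, supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Let $\chi_0\ge0$ be smooth and compactly supported on $\mathbb R^k$, with $\chi_0=1$ near $\mathscr X$. Adopt the convention that $x_i=0$ for $i>k$. For a nonzero smooth function $u\ge0$ supported in $(-1,1)$, put

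$$
G_u(x,y)=u(y_1)e^{x_1y_1}\prod_{i=2}^d\chi(y_i)\exp\bigl(x_iy_i-\tfrac12y_i^2\bigr).
$$

Write $\mathcal N(G)$ for $\chi_0G/\int G\,dy$ in Model I, and for $\chi_0G/\iint\chi_0G$ in Model II.

The function $\mathcal N(G_u)$ belongs to $\mathscr P$ and has properties (a) and (b) from the proof of Theorem 2.1. Indeed, its modes have $y_i=0$ for $i>k$, while $\partial\log G_u/\partial x_i=y_i$ for $i\le\min(k,d)$. This gives (a). The $i$th component of $\nabla_y\log G_u$ depends only on $(x_i,y_i)$. Its $x_i$-derivative is $1$ if $i\le k$, and its $y_i$-derivative at a mode is $-1$ if $i>k$. This gives (b).

For $0\le\lambda\le1$, let $G_\lambda$ correspond to $u(y_1)=\chi(y_1)e^{-\lambda y_1^2/2}$, and put $f_\lambda=\mathcal N(G_\lambda)$. The $f_\lambda$ form a compact set in $C^2$. By Theorem 2.1(i), all nonnegative functions in some $C^2$ neighbourhood of this set lie in $\mathscr P$ and are transversal with a common constant.

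We shall use the functions

$$
f=\mathcal N\{G_\lambda(1+\varphi)\},\qquad\varphi(z)=ah^s\sum_j\omega_j\psi(z/h-j). \tag{3.2}
$$

Here $j$ runs over the points of $\mathbb Z^D$ with $hj\in[-1,1]^D$, $|\omega_j|\le1$, and $a\in(0,1]$ is a small constant. The function $\psi$ is smooth and supported in $(-\frac12,\frac12)^D$, with $|\psi|\le1$. We call the cube of side $h$ centred at $hj$ a *cell*.

The summands have disjoint supports, so $\|\varphi\|_s\le Ca$, and the $C^2$ norm of $\varphi$ is $O(h^{s-2})\to0$. The perturbation changes the normalising factor, and each of its derivatives, by $O(h^s)$ on the support of $\chi_0$. Hence all the functions (3.2) lie in $\mathscr F$ when $L$ is large, $c$ is small and $h$ is small.

*Step 2: The first two rates.* Take $h=n^{-1/(2s+D)}$ and $\lambda=1/N$, where $N$ is an integer with $1\le N\le h^{2-s}$. Let $\psi(z)$ equal the $y_1$-coordinate of $z$ on $[-\frac14,\frac14]^D$, and let the $\omega_j$ be independent random signs.

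If $|x_1|\le\lambda/4$ and $|x_i|\le\frac14$ for $i\ge2$, then $G_\lambda(x,\cdot)$ has its mode at $m^0(x)=(x_1/\lambda,x_2,\dots,x_d)$, and

$$
G_\lambda(x,y)\le G_\lambda(x,m^0)\exp\bigl(-\tfrac12\lambda|y-m^0|^2\bigr).
$$

As $|\varphi|\le ah^s$, each mode $m$ of $f$ satisfies $|m-m^0|^2\le5ah^s/\lambda\le5ah^2$. So $|m-m^0|\le h/8$ if $a$ is small.

Let $S$ be the set of such $x$ for which every coordinate of $(x,m^0(x))$ is nonnegative and lies in $h\mathbb Z+[0,h/8]$. In terms of $w=x_1/(\lambda h)$, the restrictions involving $x_1$ are

$$
w\in[0,1/(4h)],\qquad w\in N\mathbb Z+[0,N/8],\qquad w\in\mathbb Z+[0,\tfrac18].
$$

The second restriction retains at least one eighth of the interval, in pieces which begin at integers. The third retains at least one eighth of each piece. Hence $S$ has measure at least $\lambda/C$.

For $x\in S$, let $j$ index the cell containing the point $z$ that corresponds to $(x,m^0)$. At a mode $m$ we have $z/h-j\in[-\frac14,\frac14]^D$. The equation $\partial\log f/\partial y_1=0$ therefore reads

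$$
x_1-\lambda m_1+a\omega_jh^{s-1}/(1+\varphi)=0.
$$

Consequently $\omega_j(m_1-x_1/\lambda)\ge ah^{s-1}/(2\lambda)$. The sign of $\hat m_1(x)-x_1/\lambda$ is a guess at $\omega_j$, and when the guess is wrong, $|\hat m-m|\ge ah^{s-1}/(2\lambda)$.

Reversing $\omega_j$ changes the square root of the unnormalised density by $O(ah^s)$ on a set of volume $h^D$. The squared Hellinger distance between the two laws of one observation is thus at most $Ca^2h^{2s+D}=Ca^2/n$. For small $a$, the two laws of the sample are within $\frac12$ in total variation, and any guess is wrong with probability at least $\frac14$. Averaging over the signs and integrating over $S$, we obtain

$$
\sup_{f\in\mathscr F}\mu_p(\hat m,f)\ge C^{-1}\lambda(h^{s-1}/\lambda)^p.
$$

The choice $N=1$ gives the order $h^{p(s-1)}$. The choice $N=\lfloor h^{2-s}\rfloor$ gives the order $h^{s+p-2}$.

*Step 3: The third rate.* Take $\lambda=0$ and $h=(n^{-1}\log n)^{1/(2s+D)}$. Let $0\le\psi\le1$, with $\psi=1$ on $[-\frac14,\frac14]^D$. Arrange the cells in rows parallel to the $y_1$-axis. In each row, independently, select one cell uniformly from those whose centres have $\frac14\le|y_1|\le\frac13$. There are $M\asymp h^{-1}$ such cells on each side of zero. Put $\omega_j=1$ for selected cells and $\omega_j=0$ for the others.

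Let $S$ now be the set of $x$ with $|x_1|\le ah^s/4$ and $x_i\in[0,\frac14]\cap(h\mathbb Z+[0,h/8])$ for $2\le i\le k$. Its measure is at least $ah^s/C$. For $x\in S$, consider the row through which $z$ passes as $y_1$ varies with $y=(y_1,x_2,\dots,x_d)$. Let $\tau$ be the $y_1$-coordinate of the centre of its selected cell. Comparing a mode $m$ with the point $(\tau,x_2,\dots,x_d)$, we find that

$$
\exp\Bigl\{-\tfrac12\sum_{i=2}^d(m_i-x_i)^2\Bigr\}(1+\varphi)\ge e^{-2|x_1|}(1+ah^s)>1,
$$

where $\varphi$ is evaluated at the mode. It follows that $\varphi>0$ there, and that $\sum_{i\geq2}(m_i-x_i)^2\le ah^s=o(h^2)$. So the mode lies in the selected cell of this row. In particular, $m_1$ has the sign of $\tau$, and $|m_1|\ge\frac18$.

Condition on the selections in the other rows, and let $P_0$ be the law of one observation when this row has no bump. Put $\varphi_j=ah^s\psi(z/h-j)$ and $e_j=\int\varphi_j\,dP_0\ge0$. Selecting cell $j$ gives a law with density $R_j=(1+\varphi_j)/(1+e_j)$ relative to $P_0$. For $j\ne j'$,

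$$
\int R_jR_{j'}\,dP_0=\frac{1+e_j+e_{j'}}{(1+e_j)(1+e_{j'})}\le1,\qquad\int R_j^2\,dP_0\le1+\frac{Ca^2\log n}{n}.
$$

Given the sign of $\tau$, the law of the sample is an equal mixture of $M$ product laws. By the last display, its chi-squared divergence from $P_0^n$ is at most $n^{Ca^2}/M$, which tends to zero if $a$ is small. Thus any guess at the sign of $\tau$ is wrong with probability at least $\frac14$. Integration over $S$ gives the lower bound $h^s/C$. $\square$

PROOF OF COROLLARY 3.1. By Theorem 2.1(iii), the families (2.3) with $g\in\mathscr G$, multiplied by $\chi_0$, all lie in one class $\mathscr F$ for Model I. This gives the upper bound, with an estimator that does not use $x$. Conversely, in Model I with $k=d$, every function (3.2) has the form (2.3) on $\mathscr X$, with $g=f(0,\cdot)\in\mathscr G$. $\square$

PROOF OF THEOREM 3.2. Let $x_0$ be the point in question. By the implicit function theorem, on a small neighbourhood $U\subset\mathscr X$ of $x_0$ there are $C^1$ branches $y^\pm(x)$ of local maxima of $f_0(x,\cdot)$, with heights $V^\pm(x)$. We may choose disjoint closed balls $B^\pm$, containing $y^\pm(U)$ in the concentric balls of half the radius, such that

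$$
f_0(x,y)\le V^\pm(x)-C^{-1}|y-y^\pm(x)|^2\quad\text{for }y\in B^\pm,
$$

and $f_0(x,y)<\min\{V^+(x),V^-(x)\}$ for all other $y$. By (2.2), $\nabla(V^+-V^-)\ne0$ at $x_0$. So, with $h=n^{-1/(2s+D)}$, the set

$$
S=\{x\in U:|\log(V^+/V^-)|\le ah^s/2\}
$$

has measure at least $ah^s/C$.

Define $\varphi$ as at (3.2), with $\psi$ as in Step 3 and independent random signs $\omega_j$, but make two changes. Translate the lattice by a vector distributed uniformly on a cell, which is revealed to the statistician. Retain only those cells whose $y$-projection lies in $B^+$. Let $f$ equal $f_0(1+\varphi)$ divided by $1+\int f_0\varphi\,dz$. Then $f$ is normalised, and $\|f-f_0\|_s\le Ca\le\eta$ for small $a$.

Fix $x\in S$. With probability $4^{-D}$, the point $z$ corresponding to $(x,y^+(x))$ is within $h/8$ of the centre of some cell $j$ in every coordinate. Suppose this occurs. If $\omega_j=1$, then $V^+(1+ah^s)>V^-$, and the mode lies in $B^+$. If $\omega_j=-1$, then on $B^+$,

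$$
f_0(1+\varphi)\le\max\bigl\{V^+(1-ah^s),\ (V^+-C^{-1}h^2)(1+ah^s)\bigr\}<V^-,
$$

and the mode lies in $B^-$. As in Step 2, any guess at $\omega_j$ is wrong with probability at least $\frac14$. The balls are a positive distance apart, so integration over $S$ completes the proof. $\square$

**4. Choice of bandwidth.** First consider the setting of Grund and Hall (1995), in which the kernel is fixed and the density is smooth enough for the bias to be of order $h^r$. The classical bandwidth, which balances the bias and standard deviation of $\nabla_y\hat f$, has size $n^{-1/(2r+D+2)}$.

THEOREM 4.1. *Let $s\ge r+1$, and let $L$ be sufficiently large and $c$ sufficiently small. Let $h=h(n)\to0$, with $h\ge n^{-1/(D+4)}$. The following hold in both models.*

(i) *For $1\le p<2$,*

$$
\sup_{f\in\mathscr F}\mu_p(\hat m_h,f)\asymp h^r+(nh^{D+4-2p})^{-1/2}.
$$

*The order of the right side is least exactly when $h\asymp n^{-1/(2r+D+4-2p)}$.*

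(ii) *There is a single $f\in\mathscr F$ such that, for every $p>0$, $\mu_p(\hat m_h,f)\ge C^{-1}h^r$ whenever $v_2(h)=o(h^r)$.*

By (ii), the classical bandwidth gives an error of order at least $n^{-r/(2r+D+2)}$ for every $p$. By (i), the order $n^{-r/(2r+D+4-2p)}$ is attainable for $1\le p<2$. By Lemma 3.1, the order $(n^{-1}\log n)^{r/(2r+D)}$ is attainable for $p\ge2$. So the classical bandwidth has the right size at $p=1$, and loses a power of $n$ for every $p>1$.

For example, take a univariate sample and a second-order kernel. The bandwidth in (i) is then $n^{-1/(9-2p)}$. As $p$ increases from 1 towards 2, it moves from the size $n^{-1/7}$ associated with mode estimation to the size $n^{-1/5}$ associated with density estimation.

When $s$ is unknown, the bandwidth in Model II may be chosen by comparing the estimated mode functions with one another. Given $p>0$, let $p_0$ be the point of $[1,2]$ nearest to $p$. Let $\mathscr H$ be the set of numbers $2^{-j}$ in $[n^{-1/(D+4)},1]$. Define $\hat h$ to be the largest $h\in\mathscr H$ such that

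$$
\int_{\mathscr X}|\hat m_h-\hat m_{h'}|^{p_0}\,dx\le Av_{p_0}(h')\qquad\text{for all }h'\in\mathscr H\text{ with }h'\le h. \tag{4.1}
$$

THEOREM 4.2. *In Model* II, *let $r\ge4$ and $p>0$. There is a constant $A_0$, depending only on $p,k,d,L,c$ and $K$, such that for each $A\ge A_0$ and every $s\in(2,r]$,*

$$
\sup_{f\in\mathscr F(s,L,c)}\mu_p(\hat m_{\hat h},f)=O\{\varepsilon_n(p)\}.
$$

Thus, in contrast with the estimation of a single mode, ignorance of $s$ costs no additional logarithm. The threshold does require an upper bound for $L$ and a lower bound for $c$, and we make no corresponding claim for Model I. Theorem 4.2 is proved in the Appendix.

PROOF OF THEOREM 4.1. We begin with (ii). Take $f=\mathcal N(G_u)$, where $u$ attains its maximum exactly at $\pm\frac14$ and $u^{(r)}(\frac14)\ne u^{(r)}(-\frac14)$. By Step 1 above, $f\in\mathscr F$. Uniformly on $\mathscr X\times\mathscr Y$,

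$$
E\hat f=f+h^r\beta+o(h^r),\qquad\beta=\kappa\sum_{i=1}^D\partial^rf/\partial z_i^r,
$$

where $\kappa=\int t^rK_1(t)\,dt/r!\ne0$.

Let $x^0=(0,x_2,\dots,x_k)$ with $|x_i|\le\frac14$. The modes at $x^0$ are $y^\pm=(\pm\frac14,x_2,\dots,x_d)$. Since $r$ is even, all terms in $\beta$ agree at these two points except the derivative in $y_1$. So $\beta(x^0,y^+)-\beta(x^0,y^-)$ has constant sign and is bounded away from zero. Suppose it is positive; the other case is symmetric.

Let $x=(x_1,x_2,\dots,x_k)$ with $-\eta h^r\le x_1<0$. By Lemma A.1 and the condition $v_2(h)=o(h^r)$, with probability tending to 1,

$$
\hat f(x,y)=f(x^0,y)+h^r\{\beta(x^0,y)+O(\eta)+o(1)\}
$$

uniformly on $\mathscr Y$. On $\{y_1\le0\}$ the only maximiser of $f(x^0,\cdot)$ is $y^-$. The maximum of $\hat f(x,\cdot)$ over that part of $\mathscr Y$ is therefore at most

$$
f(x^0,y^-)+h^r\{\beta(x^0,y^-)+O(\eta)+o(1)\}.
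$$

For small $\eta$ this is less than $\hat f(x,y^+)$, so the first coordinate of $\hat m_h(x)$ is positive. But $x_1<0$ implies $m_1(x)\le-\frac14$. These statements are uniform over the values of $x$ considered, which have measure at least $\eta h^r/C$. This proves (ii).

The upper bound in (i) is Lemma 3.1. For the lower bound we may treat separately the subsequences on which $v_p(h)\le h^r$ and on which $v_p(h)>h^r$. In the first case,

$$
\sigma/h^r\le\min(h^{2-p},\ n^{-1/2}h^{-r-D/2}),
$$

which is bounded by a negative power of $n$. Hence (ii) applies.

In the second case take $f=f_\lambda$ with $\lambda=\sigma/h^2$. Then $h^r<v_p(h)=\lambda h^p\le\lambda\le1$. Let $|x_1|\le\lambda/4$ and $|x_i|\le\frac14$ for $i\ge2$, so that $m=m^0(x)$. Near $m$ we have $\partial f/\partial y_1=\lambda(m_1-y_1)f$, whose $y$-gradient is $O(\lambda)$. The second derivatives of $\hat f$ have bias $O(h^r)=O(\lambda)$. So, by Lemma A.1,

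$$
T=\sup_{|y-m|\le h}|\nabla_y\,\partial\hat f/\partial y_1|
$$

satisfies $ET\le C\lambda$.

Let $\xi$ be the value of $\partial\hat f/\partial y_1$ at $(x,m)$. It is a sum of independent terms, each bounded by $C\sigma^2/h$, and its standard deviation has exact order $\sigma/h=\lambda h$. If $|\hat m_h-m|\le\eta h$, where $\eta<1$, then $\partial\hat f/\partial y_1$ vanishes at $\hat m_h$, and so $|\xi|\le\eta hT$. Markov's inequality and the Berry–Esseen theorem now give

$$
P(|\hat m_h-m|\le\eta h)\le P(T>\eta^{-1/2}\lambda)+P(|\xi|\le\eta^{1/2}\lambda h)\le C(\eta^{1/2}+\sigma).
$$

This is less than $\frac12$ for small $\eta$. The values of $x$ considered have measure at least $\lambda/C$. Hence $\mu_p(\hat m_h,f)\ge\lambda h^p/C=v_p(h)/C$. $\square$

## APPENDIX

We first record the standard bounds for $W=\hat f-E\hat f$ that were used above.

LEMMA A.1. *Let the density of $Z_1$ be bounded by $L$, and let $n^{-1/(D+4)}\le h\le1$. Let $W^*$ be the supremum of the absolute value of a partial derivative of $W$ of order $j\in\{0,1,2\}$, over a cube in $\mathbb R^D$ of side $\rho\in[h,n]$. Then*

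$$
\{E(W^*)^2\}^{1/2}\le C\sigma h^{-j}\{2+\log(\rho/h)\}^{1/2},\qquad P\{W^*>C\sigma h^{-j}(\log n)^{1/2}\}\le n^{-3}.
$$

*The same holds if the sample size is Poisson with mean $n$, the factor $(nh^D)^{-1}$ in $\hat f$ being unchanged.*

PROOF. Bernstein's inequality implies that a sum of independent centred variables, bounded by $M$ and with total variance $v$, has $L^q$ norm at most $C\{(qv)^{1/2}+qM\}$ for $q\ge2$ [Boucheron, Lugosi and Massart (2013), Chapter 2]. The same bound on the moment generating function, and hence on moments, holds for centred Poisson sums.

Consider a derivative of $W$ of order $i$ at a fixed point, involving at most three differentiations in each coordinate. We may take $v=C\sigma^2h^{-2i}$ and $M=C\sigma^2h^{-i}$. Its $L^q$ norm is therefore at most $Cq^{1/2}\sigma h^{-i}$ when $2\le q\le nh^D$.

On a cube $B$ of side $h$, any function $w$ with continuous mixed derivatives satisfies

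$$
\sup_B|w|\le\sum_{\nu\in\{0,1\}^D}h^{|\nu|-D}\int_B|\partial^\nu w|.
$$

Apply Minkowski's inequality, and cover the cube of side $\rho$ by at most $(2\rho/h)^D$ cubes of side $h$. This gives

$$
\{E(W^*)^q\}^{1/q}\le Cq^{1/2}\sigma h^{-j}(2\rho/h)^{D/q}.
$$

The first assertion follows on taking $q=2+\log(\rho/h)$. The second follows from Markov's inequality with $q=\log n$. $\square$

PROOF OF THEOREM 4.2. By Jensen's inequality and boundedness of $\mathscr Y$, we may assume that $p=p_0\in[1,2]$. Let $h_*$ be the largest element of $\mathscr H$ not exceeding $h_n$. It exists for large $n$ because $s>2$, and $v_p(h_*)\le C\varepsilon_n(p)$. We shall show that there is a constant $C_1$, not depending on $s$, such that

$$
P\Bigl\{\int_{\mathscr X}|\hat m_h-m|^p\,dx>C_1v_p(h)\Bigr\}\le n^{-2} \tag{A.1}
$$

for large $n$, uniformly in $f\in\mathscr F$ and in $h\in\mathscr H$ with $h\le h_*$.

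Assume (A.1) for the moment. With probability at least $1-n^{-1}$, none of the events in (A.1) occurs. Since $v_p$ is decreasing, $h_*$ then satisfies (4.1) whenever $A\ge4C_1$. Thus $\hat h\ge h_*$, and (4.1) with $h=\hat h$ and $h'=h_*$ gives

$$
\int_{\mathscr X}|\hat m_{\hat h}-m|^p\,dx\le2(A+C_1)v_p(h_*).
$$

The exceptional event contributes $O(n^{-1})=o\{\varepsilon_n(p)\}$ to the error, and the theorem follows.

It remains to prove (A.1). Put $\alpha=2-p$, $v=v_p(h)$ and $e=\hat f-f$. Since $h\le h_n$ we have $h^{s-\alpha}\le v$. By the proof of Lemma 3.1, the bias contributes at most $Cv$ to $\Lambda(x)$, and $E\Lambda(x)^2\le t^2$ with $t=Cv$. Both statements also hold for a Poisson sample size. By Lemma A.1, the event $\Omega$ that

$$
|W|+h|\nabla_yW|\le C\sigma(\log n)^{1/2}\quad\text{throughout }\mathscr X\times\mathscr Y
$$

has probability $1-O(n^{-3})$. If $p=2$, then on $\Omega$ we have $\Lambda(x)\le Cv$ for all $x\in\mathscr X_0$, and (A.1) follows from (2.4).

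Suppose $p<2$, and put $b=h^{1/2}$. On $\Omega$, if $\rho=|y-m(x)|>b$, then

$$
|W(x,y)-W(x,m(x))|\le C\sigma(\log n)^{1/2}b^{-\alpha}\rho^\alpha\le v\rho^\alpha,
$$

because $h^{\alpha/2}(\log n)^{1/2}\to0$. Hence, by (2.4), those $x$ with $|\hat m_h-m|>b$ contribute at most $Cv$ to the integral in (A.1).

For the remaining $x$, let $\Lambda_b(x)$ be the supremum (2.6) restricted to $|y-m(x)|\le b$. On $\Omega$ we have $\Lambda_b(x)\le Cv(\log n)^{1/2}\le t\log n$. Partition $\mathbb R^{k+d}$ into a lattice of cubes $Q$ of side $b$. On $\Omega$, the remaining $x$ contribute at most $\sum_QT_Q$, where

$$
T_Q=\int_{\{x\in\mathscr X:\,(x,m(x))\in Q\}}\Delta_{\min\{\Lambda_b(x),\,t\log n\},\,b}(x)^p\,dx.
$$

Let the sample size be Poisson with mean $n$. By (2.5) and (2.10), for a constant $C_2$,

$$
0\le T_Q\le C_2tb^k\log n,\qquad\sum_QET_Q\le C_2t.
$$

The variable $T_Q$ depends only on those observations that lie within $2b$ of $Q$ in every coordinate. The cubes can therefore be divided into $6^D$ groups, within each of which the $T_Q$ are independent.

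For independent variables with values in $[0,M]$ and total mean at most $\nu$, the exponential Markov inequality shows that the sum exceeds $3\nu$ with probability at most $e^{-\nu/M}$. Consequently,

$$
P\Bigl(\sum_QT_Q>3\cdot6^DC_2t\Bigr)\le6^D\exp(-b^{-k}/\log n).
$$

Since $b\le h_n^{1/2}$, the right side decreases faster than every power of $n$. Conditioning on the sample size being exactly $n$ multiplies the bound by at most $3n^{1/2}$. This proves (A.1). $\square$
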